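# SPATIAL REGULARITY OF A BOULIGAND GENERALIZED DERIVATIVE FOR THE OBSTACLE PROBLEM AT ALMOST EVERY CONTROL ON A MONOTONE LINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rauls and Ulbrich obtained a Bouligand generalized derivative for the obstacle problem by solving a Dirichlet problem on the inactive set. Even for smooth data, this set can be so irregular that the solution lies in no space $H^{1+\varepsilon}$. We ask how regular the solution is at a typical control. We consider the Laplacian, an obstacle with $\Delta\psi\in L^r$ and an affine control operator with values in $L^r$, where $2\le r\le\infty$, and we move the control along a line on which the load increases at the rate $e\ge0$. At almost every point of the line, and for all right-hand sides bounded by a multiple of $e$, the solution belongs locally to $B^{3/2}_{2,\infty}$ and to $B^{1+1/s}_{s,\infty}$ for $1<s<3-2/r$. It also has a normal derivative in $L^{3-2/r}$, carried by a countably rectifiable set. Neither nondegeneracy nor continuity of the data is assumed. In the plane, the exponent $3-2/r$ is optimal for every $r$. The main tool is a maximal inequality for Dirichlet problems on an arbitrary nested family of quasi-open sets.

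**Key words.** obstacle problem, optimal control, generalized derivatives, Besov regularity, maximal inequality, harmonic measure

**AMS subject classifications.** 49J40, 35J86, 49J52, 35B65, 35R35, 31B15

## 1. Introduction.

We study the regularity of the functions from which subgradients are computed in the optimal control problem

$$
\begin{aligned}
&\min_{y,u}\ J(y,u)\\
&\text{subject to}\quad y\in K_\psi,\qquad \langle-\Delta y-f(u),z-y\rangle\ge0\quad\text{for all }z\in K_\psi .
\end{aligned}\tag{1.1}
$$

The set $\Omega\subset\mathbb R^d$, $d\ge2$, is open and bounded, $J$ is continuously differentiable, and $K_\psi=\{z\in H_0^1(\Omega):z\ge\psi\}$ for some $\psi\in H^1(\Omega)$ with $\psi_+\in H_0^1(\Omega)$. We fix $r\in[2,\infty]$ and assume that $\Delta\psi\in L^r(\Omega)$. The map $f$ from the Banach space $U$ into $L^r(\Omega)$ is continuous and affine, with linear part $f'$. We write $S(u)$ for the solution of the variational inequality and $I(u)=\{S(u)>\psi\}$ for the inactive set, which is quasi-open.

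For $h\in U$, let $\Xi(u;h)$ be the solution of

$$
\xi\in H_0^1(I(u)),\qquad \langle-\Delta\xi-f'h,z\rangle=0\quad\text{for all }z\in H_0^1(I(u)).\tag{1.2}
$$

Rauls and Ulbrich [18] proved that $\Xi(u;\cdot)$ belongs to the Bouligand generalized differential of $S$ at every $u$, provided that $f$ is monotone and $U$ is suitably ordered. The same Dirichlet problem with right-hand side $J_y$ gives a Clarke subgradient of the reduced objective. They point out that $I(u)$ may be badly behaved, and they suggest passing to a slightly smaller control in order to obtain a better set.

This raises a question: *does a small monotone change of the control make problem (1.2) more regular, and by how much?* At an individual control, no gain of differentiability can be expected, even for $C^\infty$ data, see Example 6.1. Classical free boundary theory does not apply either, since $-\Delta\psi-f(u)$ may vanish, change sign and be discontinuous.

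The answer is governed by the exponent

$$q:=3-\frac2r\in[2,3].$$

The following statement combines parts of Theorems 5.1, 5.2 and 6.3.

**Theorem 1.1.** *Under the above assumptions, let $u,v\in U$ satisfy $e:=f'v\ge0$, and let $s=2$ or $1<s<q$. For almost every $t\in\mathbb R$ there is a set $\Gamma_t\subset\Omega$, covered by countably many $C^1$ hypersurfaces, with the following property. If $|f'h|$ is bounded by a multiple of $e$, then $\xi=\Xi(u+tv;h)$ satisfies*

*a) $\xi\in B^{1+1/s}_{s,\infty,\mathrm{loc}}(\Omega)$,*

*b) $-\Delta\xi=\chi_{I(u+tv)}f'h-\theta\,\mathcal H^{d-1}\llcorner\Gamma_t$ in $\Omega$ for some $\theta\in L^q(\Gamma_t,\mathcal H^{d-1})$.*

*For $d=2$ and every $r$, there are data such that, for almost every $t\in(0,1)$ and all $s>q$, assertion a) fails and $\theta\notin L^s(\Gamma_t)$.*

For instance, let $U=\mathbb R^n$ and $f(u)=f_0+\sum u_if_i$ with $f_1,\dots,f_n\ge0$. Then $v=(1,\dots,1)$ covers all directions $h$. If $U=L^2(\tilde\Omega)$ with $\tilde\Omega\subset\Omega$ and $f$ is the extension by zero, then $r=2$ and $v=1$ cover all bounded directions. Adjoint states are treated in Corollary 5.4.

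In the usual setting $r=2$, the theorem gives $\xi\in B^{3/2}_{2,\infty,\mathrm{loc}}$ and a normal derivative in $L^2$. This is what one would obtain if the inactive set were a Lipschitz domain [14, 23]. The space cannot be replaced by $H^{3/2}$, because $\nabla\xi$ jumps even across a smooth free boundary. By embedding, $\xi$ is locally $C^{0,1/2}$ if $d=2$, and locally Hölder continuous if $d=3$ and $r>2$.

The exceptional null set may contain an optimal control. The set $\Gamma_t$ carries the normal derivative, but it need not be the whole free boundary. We do not decide whether a) holds for $s=q$ when $r>2$, and we prove optimality of $q$ only for $d=2$.

We compare these results with earlier work. Directional differentiability of $S$ is due to Mignot [16]. Its generalized derivatives are studied in [18, 19, 20], and Newton differentiability is proved in [6, 7]. In these papers, the derivative is measured in $H_0^1(\Omega)$ or in Lebesgue spaces. Finer expansions near a regular free boundary are given in [24]. The regularity theory of Caffarelli [5] requires nondegeneracy, as do its extensions to Dini and VMO data [3, 4]. Generic regularity along monotone families was proved by Monneau [17] and by Figalli, Ros-Oton and Serra [11], see also [12]. It gives much more information on the free boundary, but concerns nondegenerate problems such as $\Delta w=\chi_{\{w>0\}}$.

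The closest estimates known to us come from Hele-Shaw models of tumor growth, where the pressure plays the role of $\xi$. Mellet, Perthame and Quirós [15] and David and Perthame [9] bound the pressure gradient in $L^4$ of space-time, and [9] also contains a weighted bound for second derivatives. Collins, Jacobs and Kim [8] prove Hölder continuity of the hitting time. In these models the saturation density is constant, whereas its counterpart $-\Delta\psi-f(u)$ is here an arbitrary $L^r$ function. Our maximal inequality can be viewed as a nonsmooth substitute for the isometry that Hedenmalm and Nieminen [13] derive from Hadamard's formula for smoothly growing domains. Finally, harmonic measure is known to be rectifiable on sets of finite $\mathcal H^{d-1}$ measure on which it is absolutely continuous [2]. We obtain absolute continuity and rectifiability together, without using that theorem.

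The maximal inequality is proved in section 2. Section 3 collects identities for the obstacle problem along a monotone line, and section 4 analyzes the time at which a point becomes inactive. The regularity theorems follow in section 5 and the counterexamples in section 6.

**Function spaces.** We equip $H_0^1(\Omega)$ with $(\varphi,\varphi')=\int\nabla\varphi\cdot\nabla\varphi'$ and the corresponding norm $\|\cdot\|$. The dual norm is $\|\cdot\|_{-1}$. For open $B\subset\Omega$, $\|k\|_{-1,B}$ is the norm of the restriction of $k\in H^{-1}(\Omega)$ to $H_0^1(B)$. Nonnegative elements of $H^{-1}(\Omega)$ are identified with Radon measures.

Let $\eta_\rho$ be a standard nonnegative mollifier supported in $B_\rho(0)$. For $1<s<\infty$ and fixed $\rho_0>0$, the expression

$$
[\nu]_s:=\sup_{0<\rho\le\rho_0}\rho^{1-1/s}\|\eta_\rho*\nu\|_{L^s(\mathbb R^d)}\tag{1.3}
$$

characterizes the Besov space $B^{-1+1/s}_{s,\infty}(\mathbb R^d)$ and is an equivalent norm on it, see [25, Sect. 1.4]. Besov spaces on subdomains are defined by restriction.

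## 2. Dirichlet problems on nested quasi-open sets.

### 2.1. The residual operator.

We use quasi-continuous representatives and refer to [1] and [18, Sect. 2] for capacity theory. Inclusions between quasi-open sets are understood up to capacity zero. For a quasi-open set $D\subset\Omega$, the space $H_0^1(D)$ consists of the elements of $H_0^1(\Omega)$ that vanish quasi-everywhere (q.e.) outside $D$.

For $k\in H^{-1}(\Omega)$, let $G_Dk\in H_0^1(D)$ satisfy $(G_Dk,\varphi)=\langle k,\varphi\rangle$ for all $\varphi\in H_0^1(D)$. Its *residual* is

$$R_Dk:=k+\Delta G_Dk\in H^{-1}(\Omega).$$

Let $Q_D$ be the orthogonal projection onto $H_0^1(D)^\perp$. Since $G_D=(\mathrm{id}-Q_D)G_\Omega$, we have

$$\langle R_Dk,\varphi\rangle=\langle k,Q_D\varphi\rangle .$$

In particular, $R_Dk=k$ if $k$ vanishes on $H_0^1(D)$, and $R_D\Delta\varphi=0$ if $\varphi\in H_0^1(D)$.

**Lemma 2.1.** *Let $D\subset D'$ be quasi-open subsets of $\Omega$.*

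*a) The operators $G_D$, $Q_D$, $R_D$ and $G_{D'}-G_D$ preserve nonnegativity. For $k\in L^2(\Omega)$, the residual is a signed Radon measure with $|R_Dk|\le R_D|k|$.*

*b) If $\varphi,\varphi'\in H_0^1(\Omega)$ are nonnegative and $\varphi\varphi'=0$, then $(Q_D\varphi,Q_{D'}\varphi')\le0$.*

*Proof.* a) For $G_D$, this is the weak maximum principle. If $\varphi\ge0$, the negative part of $Q_D\varphi$ belongs to $H_0^1(D)$. It is therefore orthogonal to $Q_D\varphi$ and vanishes. The assertions on $R_D$ follow by duality. Finally, $G_{D'}-G_D=G_{D'}R_D$.

b) Put $z=Q_{D'}\varphi$ and $z'=Q_{D'}\varphi'$. Since $Q_DQ_{D'}=Q_{D'}$, the scalar product in question equals $(z,z')$. Quasi-everywhere outside $D'$,

$$|z-z'|=|\varphi-\varphi'|=\varphi+\varphi' .$$

The element of least norm in $\varphi+\varphi'+H_0^1(D')$ is $z+z'$. Hence $\|z+z'\|\le\|\,|z-z'|\,\|=\|z-z'\|$, which gives $(z,z')\le0$. ∎

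### 2.2. A maximal inequality.

Let $(D_t)_{t\in\mathbb R}$ be any increasing family of quasi-open subsets of $\Omega$, and abbreviate the associated operators by $G_t,Q_t,R_t$. The projections $Q_t$ are monotone. Thus $Q_t\varphi$, $G_tk$ and $R_tk$ have one-sided limits in $t$ and are measurable.

For a single index $t$, the next estimate is elementary. The point is that a different index may be used on each of the sets $B_i$.

**Proposition 2.2.** *Let $B_1,\dots,B_n\subset\Omega$ be disjoint open sets and let $t_1,\dots,t_n\in\mathbb R$. Then*

$$\sum_{i=1}^n\|R_{t_i}k\|_{-1,B_i}^2\le2\|k\|_{-1}^2\qquad\text{for all }k\in H^{-1}(\Omega).$$

*Proof.* Let $\varphi_i\in H_0^1(B_i)$. By Lemma 2.1 b), for either choice of sign,

$$\Big\|\sum_iQ_{t_i}(\varphi_i)_\pm\Big\|^2\le\sum_i\|Q_{t_i}(\varphi_i)_\pm\|^2\le\sum_i\|(\varphi_i)_\pm\|^2 .$$

Since $\|\varphi_i\|^2=\|(\varphi_i)_+\|^2+\|(\varphi_i)_-\|^2$, it follows that

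$$\sum_i\langle R_{t_i}k,\varphi_i\rangle=\Big\langle k,\sum_iQ_{t_i}\varphi_i\Big\rangle\le\sqrt2\,\|k\|_{-1}\Big(\sum_i\|\varphi_i\|^2\Big)^{1/2}.$$

Taking the supremum over the $\varphi_i$ proves the assertion. ∎

For $x\in\Omega$ with $\operatorname{dist}(x,\partial\Omega)>\rho$, define

$$N_\rho k(x):=\sup_{t\in\mathbb R}\rho^{-d/2}\|R_tk\|_{-1,B_\rho(x)} .$$

Set $N_\rho k=0$ elsewhere, and let $Nk:=\sup_{\rho>0}N_\rho k$. These functions are lower semicontinuous. If $k\ge0$ and $\operatorname{dist}(x,\partial\Omega)>2\rho$, testing with a cutoff function gives

$$
(R_tk)(B_\rho(x))\le C\rho^{d-1}N_{2\rho}k(x)\qquad\text{for all }t.\tag{2.1}
$$

**Theorem 2.3.** *There is $C=C(d)$ such that, for all $k\in H^{-1}(\Omega)$ and $\lambda,\rho>0$,*

$$|\{Nk>\lambda\}|\le C\lambda^{-2}\|k\|_{-1}^2,\qquad \|N_\rho k\|_{L^2}\le C\|k\|_{-1}.$$

*Proof.* A compact subset of $\{Nk>\lambda\}$ is covered by finitely many balls $B_i\subset\Omega$ with radii $\rho_i$ such that $\lambda^2\rho_i^d<\|R_{t_i}k\|^2_{-1,B_i}$ for suitable $t_i$. Choose a disjoint subfamily whose triples still cover the set. Proposition 2.2 then gives the first estimate.

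For the second, apply the proposition to balls centered at the points of a lattice:

$$\rho^d\sum_{j\in\mathbb Z^d}N_\rho k(z+2\rho j)^2\le2\|k\|^2_{-1}.$$

Now integrate over $z\in[0,2\rho)^d$. ∎

## 3. The obstacle problem along a monotone line.

For a load $F\in H^{-1}(\Omega)$, denote the solution of the obstacle problem by $S_{\rm id}(F)$, its inactive set by $I^{\rm id}(F)$, and its multiplier by $\mu(F)=-\Delta S_{\rm id}(F)-F\ge0$.

The map $\lambda\mapsto S_{\rm id}(F+\lambda k)$ is Lipschitz continuous and hence differentiable almost everywhere. Where it is differentiable, its derivative is $G_{D(\lambda)}k$ with $D(\lambda)=I^{\rm id}(F+\lambda k)$. This consequence of Mignot's theorem is [18, Lem. 3.7], whose proof does not use the sign of $k$. Therefore

$$
S_{\rm id}(F+k)-S_{\rm id}(F)=\int_0^1G_{D(\lambda)}k\,d\lambda,\qquad
\mu(F+k)-\mu(F)=-\int_0^1R_{D(\lambda)}k\,d\lambda .\tag{3.1}
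$$

In particular, $S_{\rm id}$ is increasing and $\mu$ is decreasing.

The following assumption is in force until the end of section 5. Theorem 1.1 corresponds to $F_t=f(u+tv)$.

*Assumption 3.1.* We have $2\le r\le\infty$ and $\Delta\psi,F_0,e\in L^r(\Omega)$ with $e\ge0$. The loads are $F_t=F_0+te$, $t\in\mathbb R$.

Put

$$w_t=S_{\rm id}(F_t)-\psi,\quad I_t=I^{\rm id}(F_t),\quad A_t=\Omega\setminus I_t,\quad\mu_t=\mu(F_t),\quad g_t=-\Delta\psi-F_t .$$

We use the notation of subsection 2.2 with $D_t=I_t$. The Lewy–Stampacchia inequality $0\le\mu_t\le(g_t)_+$, see [21, Chap. 5], shows that $\mu_t\in L^r(\Omega)$ and $w_t\in H^2_{\rm loc}(\Omega)$. Since $\Delta w_t=0$ a.e. on $A_t$ and $\mu_t=0$ a.e. on $I_t$,

$$
\mu_t=g_t\chi_{A_t},\qquad\Delta w_t=g_t-\mu_t=g_t\chi_{I_t}.\tag{3.2}
$$

### 3.1. Derivatives with respect to the parameter.

Define

$$p_t:=G_te,\qquad\omega_t:=R_te,\qquad\sigma_t:=R_t(e\chi_{I_t})=\omega_t-e\chi_{A_t}.$$

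Then $0\le\sigma_t\le\omega_t$. Using Borel representatives, define the *hitting time*

$$T(x):=\inf\{t\in\mathbb Q:w_t(x)>0\}\in[-\infty,\infty],$$

and set $g(x):=g_0(x)-T(x)e(x)$ where $T$ is finite. Since $w_t$ is increasing and continuous in $t$, we have $I_t=\{T<t\}$ up to a Lebesgue null set for every $t$.

**Lemma 3.2.** *For $a<b$,*

$$
\int_a^b\omega_t\,dt=\mu_a-\mu_b,\qquad\int_a^b\sigma_t\,dt=g\chi_{\{a\le T<b\}}.\tag{3.3}
$$

*In particular, $0\le g\le\mu_a$ a.e. on $\{a\le T<b\}$.*

*Proof.* The first identity follows from (3.1). By (3.2), the second integral equals

$$g_a\chi_{\{T\ge a\}}-g_b\chi_{\{T\ge b\}}-e\int_a^b\chi_{\{T\ge t\}}\,dt .$$

This vanishes on $\{T<a\}$ and on $\{T\ge b\}$. Elsewhere it equals $g_a-(T-a)e=g$. ∎

By monotone convergence, the identities (3.3) may be tested with any nonnegative lower semicontinuous function.

### 3.2. Derivatives with respect to space.

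The spatial derivatives of the multiplier are residuals as well.

**Lemma 3.3.** *Let $\zeta\in C_c^\infty(\Omega)$ and $1\le i\le d$. Then*

$$\zeta\,\partial_i\mu_t=R_t(\zeta\,\partial_ig_t+k_{t,i}),\qquad k_{t,i}:=2\nabla\zeta\cdot\nabla\partial_iw_t+(\Delta\zeta)\,\partial_iw_t .$$

*The map $t\mapsto k_{t,i}\in L^2(\Omega)$ is locally bounded and strongly measurable.*

*Proof.* The forward difference quotients of $w_t$ in the $i$th variable are nonnegative q.e. on $A_t$, and the backward quotients are nonpositive there. Both converge to $\partial_iw_t$ in $H^1_{\rm loc}$, hence q.e. along subsequences. Thus $\zeta\partial_iw_t\in H_0^1(I_t)$. By (3.2),

$$\zeta\partial_ig_t+k_{t,i}=\Delta(\zeta\partial_iw_t)+\zeta\partial_i\mu_t .$$

The operator $R_t$ annihilates the first term on the right. It fixes the second, because for $\varphi\in H_0^1(I_t)$ we have $\nabla(\zeta\varphi)=0$ a.e. on $A_t$, and so

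$$\langle\zeta\partial_i\mu_t,\varphi\rangle=-\int_{A_t}g_t\,\partial_i(\zeta\varphi)\,dx=0 .$$

Finally, $t\mapsto w_t$ is continuous in $H^1$ and locally bounded in $H^2_{\rm loc}$. Hence $k_{t,i}$ is locally bounded and weakly continuous in $L^2$, and therefore strongly measurable. ∎

## 4. The hitting time $x\mapsto T(x)$.

We show that the coarea formula can be applied to $T$ on

$$Z:=\{x\in\Omega:|T(x)|<\infty,\ g(x)>0\}.$$

By Lemma 3.3 and the maximal inequality, $\nabla\mu_t$ is a measure up to an error that is small at most points, uniformly for bounded $t$. The following lemma provides a matching lower bound. Throughout this section, $\varepsilon:=2^{-d-3}$ and $B_1$ is the unit ball.

**Lemma 4.1.** *There is $\kappa=\kappa(d)>0$ with the following property. Let $w\in H^2(B_1)$ be nonnegative, let $E=\{w=0\}$, and assume that*

$$\varepsilon\le|E|/|B_1|\le1-\varepsilon,\qquad\|\Delta w-\chi_{\{w>0\}}\|_{L^2(B_1)}\le\kappa .$$

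*Then $\int_E\partial_i\Phi\,dx\ge\kappa$ for some $i$ and some $\Phi\in C_c^\infty(B_1)$ with $|\nabla\Phi|\le1$.*

*Proof.* Suppose that $w_n$, with zero set $E_n$, is a counterexample for $\kappa=1/n$. A subsequence of $\chi_{E_n}$ converges weakly-$*$ to a function with zero gradient, that is, to a constant $\alpha\in[\varepsilon,1-\varepsilon]$.

Write $w_n=v_n+h_n$ with $v_n\in H_0^1(B_1)$ and $h_n$ harmonic. Then $(v_n)$ is bounded in $H_0^1(B_1)$, and $h_n\ge0$ by the maximum principle. We have $h_n=-v_n$ on $E_n$, and $E_n$ meets a fixed smaller ball in a set of measure at least $\varepsilon|B_1|/2$. The infima of the $h_n$ over that ball are therefore bounded. By Harnack's inequality, $(h_n)$ is locally bounded.

Along a further subsequence, $w_n\to w$ in $L^2_{\rm loc}$, and $\Delta w=1-\alpha\neq0$. On the other hand, $w_n\chi_{E_n}=0$ gives $\alpha w=0$. This is a contradiction. ∎

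**Proposition 4.2.** *Up to a Lebesgue null set, $Z$ is a disjoint union of Borel sets $Z_j$, $j\in\mathbb N$, such that $T$ agrees on $Z_j$ with a function $T_j\in C^1(\mathbb R^d)$.*

*Proof. Step 1: splitting of $\nabla\mu_t$.* Fix $m\in\mathbb N$, an open set $\Omega'\Subset\Omega$, and $\zeta\in C_c^\infty(\Omega)$ with $\zeta=1$ on $\Omega'$. Choose $g^n,e^n\in C_c^\infty(\Omega)$ within $L^2$-distance $2^{-n}$ of $g_0$ and $e$, respectively, and put

$$\delta_n:=|B_1|^{1/2}\sum_i\Big(N\big(\zeta\partial_i(g_0-g^n)\big)+m\,N\big(\zeta\partial_i(e-e^n)\big)\Big).$$

The arguments of $N$ have $H^{-1}$-norm at most $C2^{-n}$. By Theorem 2.3 and the Borel–Cantelli lemma, $\delta_n\to0$ almost everywhere. Define

$$\nu_t^n:=\sum_iR_t\big|\zeta\partial_i(g^n-te^n)+k_{t,i}\big|,\qquad\nu^n:=\int_{-m}^m\nu^n_t\,dt .$$

These are nonnegative elements of $H^{-1}(\Omega)$. Let $|t|\le m$ and $B_\rho(x)\subset\Omega'$, and let $\varphi\in C_c^\infty(B_\rho(x))$ satisfy $|\nabla\varphi|\le1/\rho$. Then $|\varphi|\le1$ and $\|\varphi\|\le|B_1|^{1/2}\rho^{d/2-1}$. Lemmas 3.3 and 2.1 give

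$$
\Big|\int\mu_t\,\partial_i\varphi\,dx\Big|\le\nu_t^n(B_\rho(x))+\delta_n(x)\rho^{d-1}.\tag{4.1}
$$

*Step 2: oscillation of $T$.* For $B=B_\rho(x)\subset\Omega$, let $\Lambda_\rho(x)$ be the closed interval with lower and upper endpoints

$$\inf\{t:|B\cap\{T<t\}|\ge\varepsilon|B|\},\qquad\sup\{t:|B\cap\{T\ge t\}|\ge\varepsilon|B|\}.$$

Then

$$
|B\cap\{T\notin\Lambda_\rho(x)\}|\le2\varepsilon|B| .\tag{4.2}
$$

For $t$ in the interior of $\Lambda_\rho(x)$, both $I_t$ and $A_t$ occupy at least the fraction $\varepsilon$ of $B$.

Almost every $x\in Z\cap\Omega'$ with $|T(x)|<m$ has the following properties:

- $T$ is approximately continuous at $x$, and $x$ is an $L^2$-Lebesgue point of $g_0$ and $e$;
- $\delta_n(x)\to0$;
- $\limsup_{\rho\to0}\rho^{-d}\nu^n(B_\rho(x))<\infty$ for every $n$.

Fix such a point, set $\gamma=g(x)>0$, and choose $n$ with $\delta_n(x)\le\gamma\kappa/4$. As $\rho\to0$, both endpoints of $\Lambda_\rho(x)$ tend to $T(x)$. Hence $g_t(x+\rho\,\cdot)\to\gamma$ in $L^2(B_1)$, uniformly for $t\in\Lambda_\rho(x)$.

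Let $\rho$ be small and let $t$ lie in the interior of $\Lambda_\rho(x)$. By (3.2), Lemma 4.1 applies to $w_t(x+\rho\,\cdot)/(\gamma\rho^2)$. With the resulting $i$ and $\varphi=\Phi((\cdot-x)/\rho)$, we find

$$\int\mu_t\,\partial_i\varphi\ \ge\ \gamma\kappa\rho^{d-1}-\frac1\rho\int_{B_\rho(x)}|g_t-\gamma|\ \ge\ \tfrac34\gamma\kappa\rho^{d-1}.$$

Thus $\nu^n_t(B_\rho(x))\ge\frac12\gamma\kappa\rho^{d-1}$ by (4.1). Integration in $t$ yields

$$\tfrac12\gamma\kappa\rho^{d-1}|\Lambda_\rho(x)|\le\nu^n(B_\rho(x))=O(\rho^d).$$

Let $Y_K$, $K\in\mathbb N$, be the set of points $x\in Z$ of approximate continuity of $T$ such that $B_{1/K}(x)\subset\Omega$ and $|\Lambda_\rho(x)|\le K\rho$ for all $\rho<1/K$. Since $m$ and $\Omega'$ were arbitrary, these sets cover almost all of $Z$.

*Step 3: Lipschitz continuity on $Y_K$.* Suppose that two balls of radius at most $\rho$ contain a common ball of radius $\rho/2$. Since $4\varepsilon<2^{-d}$, estimate (4.2) shows that their intervals intersect.

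For $x\in Y_K$ and $\rho<1/K$, apply this to the radii $\rho,\rho/2,\rho/4,\dots$. It follows that every point of $\Lambda_\rho(x)$ lies within $2K\rho$ of $T(x)$. If $x,x'\in Y_K$ and $\rho=|x-x'|\in(0,1/K)$, then $\Lambda_\rho(x)$ and $\Lambda_\rho(x')$ intersect as well. Hence

$$|T(x)-T(x')|\le4K|x-x'| .$$

Split $Y_K$ into finitely many pieces of diameter less than $1/K$, and extend $T$ from each piece to a Lipschitz function on $\mathbb R^d$. Every Lipschitz function agrees with a $C^1$ function outside a set of arbitrarily small measure [10, Sect. 6.6]. We obtain $T_j\in C^1(\mathbb R^d)$ such that the Borel sets $Z\cap\{T=T_j\}$ cover almost all of $Z$. Making them disjoint finishes the proof. ∎

## 5. Regularity of the generalized derivative.

### 5.1. Besov regularity.

**Theorem 5.1.** *Let Assumption 3.1 hold, let $\Omega'\Subset\Omega$ be open with smooth boundary, and let $s=2$ or $1<s<q$.*

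*a) There is a measurable, almost everywhere finite function $M$ such that*

$$\|G_tk\|_{B^{1+1/s}_{s,\infty}(\Omega')}\le M(t)\qquad\text{for all }t\text{ and all }k\in L^2(\Omega)\text{ with }|k|\le e .$$

*If $s<q$, then $M\in L^s_{\rm loc}(\mathbb R)$.*

*b) If $s<q$ and $0\le\alpha<1+1/s$, then for almost every $t$,*

$$\sup_{|k|\le\tau e}\|S_{\rm id}(F_t+k)-S_{\rm id}(F_t)-G_tk\|_{W^{\alpha,s}(\Omega')}=o(\tau)\qquad\text{as }\tau\downarrow0 .$$

*Proof.* Choose $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ near $\overline{\Omega'}$. In (1.3), take $5\rho_0\le\operatorname{dist}(\operatorname{supp}\zeta,\partial\Omega)$. If $\xi\in H_0^1(\Omega)$ and $|\Delta\xi|\le\nu$ as measures, then

$$
\|\xi\|_{B^{1+1/s}_{s,\infty}(\Omega')}\le C\big([\zeta\nu]_s+\|\xi\|_{L^2}\big).\tag{5.1}
$$

Indeed, $[\zeta\Delta\xi]_s\le[\zeta\nu]_s$ because $\eta_\rho\ge0$. The Newtonian potential of $-\zeta\Delta\xi$ locally gains two derivatives in the Besov scale, and it differs from $\xi$ by a function that is harmonic near $\overline{\Omega'}$.

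a) If $|k|\le e$, then $|\Delta G_tk|\le e+\omega_t$ by Lemma 2.1. Since $s\le r$, we have $[\zeta e]_s<\infty$. We may therefore take $M(t)=C(1+[\zeta\omega_t]_s)$. This function is measurable, because $[\zeta\,\cdot]_s$ is lower semicontinuous on $H^{-1}(\Omega)$.

Let $s<q$ and $\nu=\zeta\omega_t$. For $z\in\operatorname{supp}\zeta$ and $|x-z|<\rho\le\rho_0$, estimate (2.1) gives

$$(\eta_\rho*\nu)(x)\le C\rho^{-d}\omega_t(B_{2\rho}(z))\le C\rho^{-1}Ne(z).$$

Consequently,

$$\int(\eta_\rho*\nu)^s\,dx=\iint\eta_\rho(x-z)\,(\eta_\rho*\nu)(x)^{s-1}\,dx\,d\nu(z)\le C\rho^{1-s}\int(Ne)^{s-1}\,d\omega_t .$$

Let $r'$ be the conjugate exponent of $r$. By (3.3),

$$\int_a^b[\zeta\omega_t]_s^s\,dt\le C\int_\Omega(Ne)^{s-1}\mu_a\,dx\le C\,\|(Ne)^{s-1}\|_{L^{r'}}\|\mu_a\|_{L^r}.$$

Since $(s-1)r'<(q-1)r'=2$ and $\Omega$ is bounded, the right-hand side is finite by Theorem 2.3.

Now let $s=2$. For $\tau<t$, the function $p_\tau$ is the orthogonal projection of $p_t$ onto $H_0^1(I_\tau)$, and $\mu_\tau\ge\mu_t\ge0$. With $m(t):=\|p_t\|^2-\|\mu_t\|_{L^2}^2$, we obtain

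$$
\|p_t-p_\tau\|^2+\|\mu_\tau-\mu_t\|^2_{L^2}\le m(t)-m(\tau).\tag{5.2}
$$

In particular, $m$ is nondecreasing. For almost every $t$, there is thus $K<\infty$ with $m(t)-m(t-\rho)\le K\rho$ for all $\rho\le\rho_0$. By (3.3),

$$\omega_t=\frac{\mu_{t-\rho}-\mu_t}{\rho}+\frac1\rho\int_{t-\rho}^t\Delta(p_t-p_\tau)\,d\tau .$$

By (5.2), the first term has $L^2$-norm at most $(K/\rho)^{1/2}$, and the second has $H^{-1}$-norm at most $(K\rho)^{1/2}$. Since $\|\eta_\rho*(\zeta k)\|_{L^2}\le C\rho^{-1}\|k\|_{-1}$ for all $k\in H^{-1}(\Omega)$, we conclude that $[\zeta\omega_t]_2\le C\sqrt K$.

b) For almost every $t$, the function $m$ is continuous at $t$, $M(t)$ is finite, and $\int_{t-\tau}^{t+\tau}M=O(\tau)$. Fix such a $t$, let $|k|\le\tau e$, and denote the remainder by $\xi$.

The sets $I^{\rm id}(F_t+\lambda k)$, $0\le\lambda\le1$, lie between $I_{t-\tau}$ and $I_{t+\tau}$. For any such set $D$, Lemma 2.1 gives $|(G_D-G_{t-\tau})k|\le\tau(p_{t+\tau}-p_{t-\tau})$. Hence $|\xi|\le2\tau(p_{t+\tau}-p_{t-\tau})$ by (3.1), and $\|\xi\|_{L^2}=o(\tau)$ by (5.2). Since $\mu$ is decreasing, we also have

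$$|\Delta\xi|=|\mu(F_t+k)-\mu_t+R_tk|\le\int_{t-\tau}^{t+\tau}\omega_\lambda\,d\lambda+\tau\omega_t .$$

By (5.1), $\xi/\tau$ is bounded in $B^{1+1/s}_{s,\infty}(\Omega')$. Both estimates are uniform in $k$, and the compact embedding of this space into $W^{\alpha,s}(\Omega')$ proves b). ∎

For $d=2$, part b) shows that the first order expansion holds in $C^{0,\beta}(\overline{\Omega'})$ for every $0<\beta<1-1/q$.

### 5.2. The normal derivative.

**Theorem 5.2.** *Let Assumption 3.1 hold. There are disjoint Borel sets $\Gamma_t\subset\Omega$ and a Borel function $\theta\ge0$ on $\Omega$ with the following properties.*

*a) Each $\Gamma_t$ is covered by countably many $C^1$ hypersurfaces, and $A_t$ has Lebesgue density $1/2$ at every point of $\Gamma_t$.*

*b) For almost every $t$ and all $k\in L^2(\Omega)$ that vanish a.e. on $\{e=0\}$, there is a density $\theta_t^k$ such that*

$$-\Delta G_tk=k\chi_{I_t}-\theta_t^k\,\mathcal H^{d-1}\llcorner\Gamma_t\qquad\text{in }\Omega .$$

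*We have $\theta_t^e=\theta$, and $|\theta_t^k|\le\theta$ whenever $|k|\le e$.*

*c) There is $C=C(d)$ such that, for all $a<b$,*

$$\int_a^b\int_{\Gamma_t}\theta^q\,d\mathcal H^{d-1}\,dt\le C\,\|e\|_{-1}^{q-1}\,\|\mu_a\|_{L^r}.$$

*Proof.* Let $N_*:=\liminf_{n\to\infty}N_{1/n}e$. By Theorem 2.3 and Fatou's lemma, $\|N_*\|_{L^2}\le C\|e\|_{-1}$. Take $Z_j$ and $T_j$ from Proposition 4.2. After removing null sets, we may assume that each $x\in Z_j$ is a density point of $Z_j$, is a Lebesgue point of $g\chi_{Z_j}$, and satisfies $N_*(x)<\infty$.

Let $x\in Z_j$, $t=T(x)$ and $\lambda>|\nabla T_j(x)|$. For small $\rho$, we have $|T-t|<\lambda\rho$ on $Z_j\cap B_\rho(x)$. By (3.3) and (2.1),

$$\int_{Z_j\cap B_\rho(x)}g\le\int_{t-\lambda\rho}^{t+\lambda\rho}\sigma_\tau(B_\rho(x))\,d\tau\le C\lambda\rho^dN_{2\rho}e(x).$$

Letting $\rho\to0$ and then $\lambda\downarrow|\nabla T_j(x)|$ gives

$$0<g(x)\le C|\nabla T_j(x)|\,N_*(x).$$

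Thus $\nabla T_j\ne0$ on $Z_j$. Define $\theta:=g/|\nabla T_j|$ on $Z_j$ and $\theta:=0$ outside $\bigcup_jZ_j$. Then

$$
\|\theta\|_{L^2(\Omega)}\le C\|e\|_{-1}.\tag{5.3}
$$

Set $\Gamma_t:=\bigcup_j(Z_j\cap\{T=t\})$. Assertion a) follows from the implicit function theorem, since $A_t$ agrees a.e. on $Z_j$ with $\{T_j\ge t\}$.

For Borel functions $\varphi\ge0$, the coarea formula on the sets $Z_j$ gives

$$
\int_a^b\int_{\Gamma_t}\varphi\,\theta\,d\mathcal H^{d-1}\,dt=\int_{\{a\le T<b\}}\varphi\,g\,dx .\tag{5.4}
$$

Take $\varphi=\theta^{q-1}$ and use $g\le\mu_a$. Since $(q-1)r'=2$, Hölder's inequality and (5.3) prove c).

Next, compare (5.4) with (3.3) for all $a<b$ and a countable dense family of test functions. This shows that $\sigma_t=\theta\,\mathcal H^{d-1}\llcorner\Gamma_t$ for almost every $t$. Fix such a $t$. For $k\in L^2(\Omega)$,

$$-\Delta G_tk=k\chi_{I_t}-R_t(k\chi_{I_t}),\qquad|R_t(k\chi_{I_t})|\le R_t(|k|\chi_{I_t}).$$

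If $|k|\le e$, the last measure is bounded by $\sigma_t$. If $k$ merely vanishes on $\{e=0\}$, it is the increasing limit of the measures $R_t(\min(|k|,ne)\chi_{I_t})\le n\sigma_t$, so it is absolutely continuous with respect to $\sigma_t$. This proves b). ∎

*Remark 5.3.* If $I_t$ is open, then $Q_t\varphi$ solves the Dirichlet problem in $I_t$ with boundary values $\varphi\in C_c^\infty(\Omega)$. Hence $\sigma_t$ is the harmonic measure of $I_t$, restricted to $\Omega$ and integrated over the pole with weight $e$. For almost every such $t$, the harmonic measure of each component on which $e\not\equiv0$ is therefore, inside $\Omega$, absolutely continuous with respect to $\mathcal H^{d-1}\llcorner\Gamma_t$.

### 5.3. Regular adjoint states.

We return to the suggestion from [18]. The subgradient constructed there can be approximated by means of regular adjoint states at *every* control.

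**Corollary 5.4.** *In (1.1), let $f$ be monotone and let $U$ satisfy [18, Assumption 5.4]. Let $u\in U$, and suppose that $k:=J_y(S(u),u)$ satisfies $|k|\le e$ for some $e\in L^r(\Omega)$. Put $F_t=f(u)+te$ and $\pi_t:=G_tk$. For almost every $t<0$, the function $\pi_t$ belongs to $B^{3/2}_{2,\infty,\rm loc}(\Omega)$ and has a normal derivative $\theta_t^k\in L^q(\Gamma_t)$. As $t\uparrow0$,*

$$(f')^*\pi_t+J_u(S(u),u)$$

*converges in $U^*$ to a Clarke subgradient of $J(S(\cdot),\cdot)$ at $u$.*

*Proof.* The regularity follows from Theorems 5.1 and 5.2. By [18, Thm. 5.2], applied to the scalar control $t$, the spaces $H_0^1(I_t)$ converge to $H_0^1(I_0)$ in the sense of Mosco as $t\uparrow0$. Hence $\pi_t\to\pi_0$ in $H_0^1(\Omega)$. By [18, Thm. 5.7], $(f')^*\pi_0+J_u(S(u),u)$ is a Clarke subgradient. ∎

If $e=f'v$ with $v\ge0$, then $I_t$ is the inactive set of the smaller control $u+tv$. For sparse controls such a $v$ need not exist, and the corollary lowers the load instead.

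## 6. Sharpness of the results.

### 6.1. Exceptional controls and thin obstacles.

*Example 6.1.* Let $K\subset\Omega$ be a compact set of positive capacity and Hausdorff dimension $d-2$, for example a suitable Cantor set [1, Sect. 5.3]. Put $\xi=G_{\Omega\setminus K}1$. Then $1+\Delta\xi$ is a nonnegative measure on $K$, and it is nonzero because $G_\Omega1>0$ on $K$. If $\xi\in H^{1+\varepsilon}_{\rm loc}$ with $0<\varepsilon<1$, this measure has finite Riesz energy of order $d-2+2\varepsilon$. This is impossible on a set of dimension $d-2$.

Let $U=\mathbb R$ and $f(t)=t$. If $\psi\in C^\infty(\mathbb R^d)$ is nonpositive with zero set $K$, then $S(0)=0$ and $\Xi(0;1)=\xi$. Thus exceptional controls occur for smooth data.

For the thin obstacle that equals $0$ on $K$ and $-\infty$ elsewhere, we have $S(t)=t\xi$ and $\Xi(t;1)=\xi$ for all $t<0$. Thus Theorem 1.1 does not extend to general thin obstacles.

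### 6.2. Optimality of the exponent.

We first prescribe the domains and then construct the load. This reverses the Baiocchi transform. The same idea is used for Hele-Shaw flows with variable permeability in [22].

**Lemma 6.2.** *Let $(D_t)_{0<t\le1}$ be an increasing family of open subsets of $\Omega$, and put $\lambda_t=\int_t^1R_{D_\tau}1\,d\tau$. For $\psi=0$ and $0\le t\le1$,*

$$S_{\rm id}(t-\lambda_0)=\int_0^tG_{D_\tau}1\,d\tau .$$

*Proof.* The right-hand side $y_t$ is nonnegative and satisfies $-\Delta y_t-(t-\lambda_0)=\lambda_t\ge0$. Moreover, $\langle\lambda_t,y_t\rangle=0$, since $y_t\in H_0^1(D_\tau)$ for $\tau>t$. ∎

A shrinking hole produces a large gradient just before it closes, which is also the mechanism behind the sharpness of the space-time bound in [9]. To obtain a counterexample at almost every $t$, we arrange that arbitrarily small holes are closing at all times.

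**Theorem 6.3.** *Let $d=2$, $2\le r\le\infty$, $\psi=0$ and $e=1$. There is $F_0\in L^r(\Omega)$ such that, for almost every $t\in(0,1)$, all $s>q$ and all $\beta\in(1-1/q,1)$,*

$$p_t\notin C^{0,\beta}_{\rm loc}(\Omega),\qquad p_t\notin B^{1+1/s}_{s,\infty,\rm loc}(\Omega),\qquad\theta\notin L^s(\Gamma_t,\mathcal H^1).$$

*Proof. Step 1: a family at one scale.* Let $n$ be large, and put $\delta=1/n$ and $\rho=\delta^{q/(q-1)}$. We may assume that $2\rho\le\delta/8$. The constants $c,C>0$ below do not depend on $n$ or $t$. Discs without an indicated center are centered at the origin.

Put $\vartheta_i=2\pi i\delta$. Choose a smooth nonnegative partition of unity $b_0,\dots,b_{n-1}$ on the circle such that $b_i=1$ for $|\vartheta-\vartheta_i|\le2\delta$, $b_i=0$ for $|\vartheta-\vartheta_i|\ge4\delta$, and $\delta|b_i'|+\delta^2|b_i''|\le C$. Extend it by $b_{i+n}=b_i$. For $0\le j<n^2$ and $t\in(j\delta^2,(j+1)\delta^2]$, define in polar coordinates

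$$O_t:=\Big\{|x|<1+t+\delta\sum_{i=0}^jb_i(\vartheta)\Big\},\qquad L_j:=1+j\delta^2+\delta\lfloor j/n\rfloor\in[1,3].$$

Then $B_{L_j}\subset O_t\subset B_{L_j+2\delta}$. On the arc $|\vartheta-\vartheta_j|\le2\delta$, the radial function of $O_t$ is at least $L_j+\delta$, whereas it was at most $L_j$ at all times up to $j\delta^2$.

Let $z_j$ have polar coordinates $(L_j+\delta/2,\vartheta_j)$. The disc $B_{\delta/2}(z_j)$ lies in $O_t$ and is disjoint from $O_\tau$ for $\tau\le j\delta^2$. In particular, these discs are pairwise disjoint. Let $a(t)$ decrease linearly from $2\rho$ to $\rho$ on the $j$th time interval, and set

$$D_t:=O_t\setminus\overline{B_{a(t)}(z_j)} .$$

This is an increasing family of smooth domains in $B_4$. Let $P_t\in H_0^1(D_t)$ solve $-\Delta P_t=1$ in $D_t$. By comparison,

$$
\tfrac14(L_j^2-|x|^2)\le P_t(x)\le\tfrac14\big((L_j+2\delta)^2-|x|^2\big)\qquad\text{in }D_t .\tag{6.1}
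$$

*Step 2: upper bounds.* By (6.1), $P_t\le C\delta$ on $\{|x|\ge L_j-2\delta\}$. Suppose that $B_\varepsilon(z)$, with $\varepsilon\le\delta/2$, touches $D_t$ from outside. On the part of $D_t$ in $B_{2\varepsilon}(z)$, compare $P_t$ with

$$C\delta\log\frac{|x-z|}\varepsilon-\frac{|x-z|^2-\varepsilon^2}4 .$$

This gives $|\nabla P_t|\le C\delta/\varepsilon$ at the touching point. The radial function of $O_t$ has first derivative bounded by $C$ and second derivative bounded by $C/\delta$. We may therefore take $\varepsilon=c\delta$ on $\partial O_t$ and $\varepsilon=\rho$ on the boundary of the hole. Hence $|\nabla P_t|\le C$ on the former curve and $|\nabla P_t|\le C\delta/\rho$ on the latter.

The outer curve moves radially with speed at least one, and its length element is at most $C\,d\vartheta$. The radius of the hole decreases with speed $\rho/\delta^2$. Thus

$$\gamma_n:=\int_0^1|\nabla P_t|\,\mathcal H^1\llcorner\partial D_t\,dt\ \le\ C\chi_{B_4}+C\frac{\delta^3}{\rho^2}\sum_j\chi_{B_{2\rho}(z_j)} .$$

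The sum involves $\delta^{-2}$ disjoint discs, so

$$
\|\gamma_n\|_{L^r}\le C+C\frac{\delta^3}{\rho^2}\Big(\frac\rho\delta\Big)^{2/r}=C+C\delta^q\rho^{1-q}\le C .\tag{6.2}
$$

*Step 3: lower bounds.* By (6.1), $P_t\ge\delta/4$ at the point with polar coordinates $(L_j-\delta,\vartheta_j)$. This point can be joined to every point of $\partial B_{\delta/4}(z_j)$ by a Harnack chain of boundedly many discs of radius $c\delta$ inside

$$\{L_j-2\delta<|x|<L_j+\delta,\ |\vartheta-\vartheta_j|<2\delta\}\setminus\overline{B_{\delta/8}(z_j)}\subset D_t .$$

Harnack's inequality gives $P_t\ge c\delta-C\delta^2\ge c\delta/2$ on that circle. Since $P_t$ is superharmonic and $\delta/\rho\le n$, comparison on the annulus yields

$$P_t(x)\ge\frac{c\delta}{\log n}\log\frac{|x-z_j|}{a(t)}\qquad\text{for }a(t)\le|x-z_j|\le\delta/4 .$$

Hence $|\nabla P_t|\ge c\delta/(\rho\log n)$ on the boundary of the hole, and $P_t\ge c\delta/\log n$ at distance $a(t)$ from it. With $\delta=\rho^{1-1/q}$, we obtain

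$$
\|\nabla P_t\|_{L^s(\partial D_t)}\ge\frac{c\,\rho^{1/s-1/q}}{\log n},\qquad[P_t]_{C^{0,\beta}}\ge\frac{c\,\rho^{1-1/q-\beta}}{\log n}.\tag{6.3}
$$

For $s>q$ and $\beta>1-1/q$, both bounds grow at least like a positive power of $n$, uniformly in $t$.

*Step 4: combining the scales.* Choose disjoint discs $B_{5\ell_k}(x_k)$ in a compact subset of $\Omega$, with $\ell_k=c2^{-k}$. Let $n_k=n_02^{k^2}$ with $n_0$ large, and set

$$\mathcal D_t:=\bigcup_k\big(x_k+\ell_kD_t^{(n_k)}\big).$$

Then $G_{\mathcal D_t}1=\sum_k\ell_k^2P_t^{(n_k)}((\cdot-x_k)/\ell_k)$, with convergence in $H_0^1(\Omega)$. By (6.2),

$$0\le\lambda_0:=\int_0^1R_{\mathcal D_t}1\,dt\le1+\sum_k\gamma_{n_k}\big((\cdot-x_k)/\ell_k\big)\in L^r(\Omega).$$

Take $F_0=-\lambda_0$. Lemma 6.2 and (3.1) show that $p_t=G_{\mathcal D_t}1$ for almost every $t\in(0,1)$. Comparing the singular parts of the Laplacians identifies $\theta\,\mathcal H^1\llcorner\Gamma_t$ with the sum of the rescaled boundary measures.

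Rescaling multiplies the quantities in (6.3) by fixed powers of $\ell_k$. By the choice of $n_k$, they still tend to infinity as $k\to\infty$. This proves the first and third assertions. The second follows from the planar embedding $B^{1+1/s}_{s,\infty}\subset C^{0,1-1/s}$. ∎

## REFERENCES

[1] D. R. Adams and L. I. Hedberg, *Function Spaces and Potential Theory*, Springer, Berlin, 1996.

[2] J. Azzam, S. Hofmann, J. M. Martell, S. Mayboroda, M. Mourgoglou, X. Tolsa, and A. Volberg, *Rectifiability of harmonic measure*, Geom. Funct. Anal., 26 (2016), pp. 703–728.

[3] I. Blank, *Sharp results for the regularity and stability of the free boundary in the obstacle problem*, Indiana Univ. Math. J., 50 (2001), pp. 1077–1112.

[4] I. Blank and Z. Hao, *Reifenberg flatness of free boundaries in obstacle problems with VMO ingredients*, arXiv:1309.3077.

[5] L. A. Caffarelli, *The regularity of free boundaries in higher dimensions*, Acta Math., 139 (1977), pp. 155–184.

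[6] C. Christof and G. Wachsmuth, *Energy space Newton differentiability for solution maps of unilateral and bilateral obstacle problems*, arXiv:2308.15289.

[7] C. Christof and G. Wachsmuth, *Semismoothness for solution operators of obstacle-type variational inequalities with applications in optimal control*, arXiv:2112.12018.

[8] C. Collins, M. Jacobs, and I. Kim, *Free boundary regularity for tumor growth with nutrients and diffusion*, arXiv:2309.05971.

[9] N. David and B. Perthame, *Free boundary limit of tumor growth model with nutrient*, arXiv:2003.10731.

[10] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[11] A. Figalli, X. Ros-Oton, and J. Serra, *Generic regularity of free boundaries for the obstacle problem*, Publ. Math. Inst. Hautes Études Sci., 132 (2020), pp. 181–292.

[12] *Generic regularity for the classical obstacle problem in dimension six*, preprint, arXiv:2612.20733, 2026.

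[13] H. Hedenmalm and P. J. Nieminen, *The Gaussian free field and Hadamard's variational formula*, Probab. Theory Related Fields, 159 (2014), pp. 61–73.

[14] D. Jerison and C. E. Kenig, *The inhomogeneous Dirichlet problem in Lipschitz domains*, J. Funct. Anal., 130 (1995), pp. 161–219.

[15] A. Mellet, B. Perthame, and F. Quirós, *A Hele-Shaw problem for tumor growth*, J. Funct. Anal., 273 (2017), pp. 3061–3093.

[16] F. Mignot, *Contrôle dans les inéquations variationelles elliptiques*, J. Funct. Anal., 22 (1976), pp. 130–185.

[17] R. Monneau, *On the number of singularities for the obstacle problem in two dimensions*, J. Geom. Anal., 13 (2003), pp. 359–389.

[18] A.-T. Rauls and S. Ulbrich, *Computation of a Bouligand generalized derivative for the solution operator of the obstacle problem*, SIAM J. Control Optim., 57 (2019), pp. 3223–3248.

[19] A.-T. Rauls and S. Ulbrich, *On the characterization of generalized derivatives for the solution operator of the bilateral obstacle problem*, arXiv:2008.04358.

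[20] A.-T. Rauls and G. Wachsmuth, *Generalized derivatives for the solution operator of the obstacle problem*, Set-Valued Var. Anal., 28 (2020), pp. 259–285.

[21] J.-F. Rodrigues, *Obstacle Problems in Mathematical Physics*, North-Holland, Amsterdam, 1987.

[22] J. Ross and D. Witt Nyström, *Applications of the duality between the homogeneous complex Monge–Ampère equation and the Hele-Shaw flow*, Ann. Inst. Fourier, 69 (2019), pp. 1–30.

[23] G. Savaré, *Regularity results for elliptic equations in Lipschitz domains*, J. Funct. Anal., 152 (1998), pp. 176–201.

[24] S. Serfaty and J. Serra, *Quantitative stability of the free boundary in the obstacle problem*, Anal. PDE, 11 (2018), pp. 1803–1839.

[25] H. Triebel, *Theory of Function Spaces III*, Birkhäuser, Basel, 2006.
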